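# $P_*$-mappings on arbitrary convex cones: existence theorems and a polynomial interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We define $P_*(\kappa)$-mappings on an arbitrary proper convex cone. On the orthant this is the classical class. On a product of cones it contains the Cartesian $P_*(\kappa)$ class, and it has nonmonotone members on every cone of dimension at least two. For a continuous $P_*$-mapping, the complementarity problem is solvable exactly when there is no d-orientation sequence, and its solution set is nonempty and bounded exactly when it is strictly feasible.

For a linear problem whose transposed matrix is $P_*(\kappa)$, we give an interior-point method on any proper cone with a barrier of parameter $\nu$. From a strictly feasible point it reduces the gap to $\varepsilon$ in $O((1+\kappa)^2\nu^2\log(1/\varepsilon))$ iterations, plus a term depending on that point. We prove that the matrices with a single-valued Lipschitz solution map form the interior of the $P_*$ class and are closed under transposition, so the method applies to all of them. On symmetric cones, a matrix and its transpose have the same handicap, and the classical iteration bound holds from a well-centred start.

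*Keywords:* Complementarity problems; Convex cones; d-orientation sequence; $P_*$-mapping; Interior-point method

## 1. Introduction

Let $K\subset\mathbb R^n$ be a proper cone, that is, a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual. For a continuous $f:K\to\mathbb R^n$, the complementarity problem $\mathrm{CP}(f)$ asks for $x$ with

$$x\in K,\qquad f(x)\in K^*,\qquad \langle x,f(x)\rangle=0. \tag{1}$$

When $f(x)=Mx+q$ we write $\mathrm{LCP}(M,q)$. The problem is *strictly feasible* if $f(u)\in\operatorname{int}K^*$ for some $u\in K$. By continuity, $u$ can then be taken in $\operatorname{int}K$.

On the orthant, much of the monotone theory extends to $P_*$-mappings. Kojima et al. [2] introduced $P_*(\kappa)$-matrices and obtained interior-point bounds polynomial in $\kappa$. These matrices include all P-matrices and coincide with the sufficient matrices [3,4]; see [5,6] for recent algorithms. Zhao [1] used d-orientation sequences to prove that strictly feasible nonlinear $P_*$ problems are solvable. He also asked when the absence of such sequences is necessary for solvability.

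The definition of a $P_*$-mapping depends on coordinates. Its usual conic substitute is the Cartesian $P_*(\kappa)$ property, for which Luo and Xiu [7] gave polynomial algorithms over products of symmetric cones. On an irreducible cone, such as a single semidefinite or second-order cone, that property is just monotonicity. There are qualitative theories of P-properties [8,9] and of Lipschitz solvability [10,11] beyond the orthant, but they do not provide iteration bounds.

In this paper we give a definition that uses only the cone. We show that three main features of the orthant theory hold on every proper cone: existence under strict feasibility, polynomial iteration bounds for linear problems, and the inclusion of the analogue of P-matrices.

As with row sufficiency in [3], the algorithm needs the hypothesis on $M^{\mathrm T}$. We transfer it from $M$ to $M^{\mathrm T}$ for symmetric cones, for the Cartesian class, and for all problems with a single-valued Lipschitz solution map. We do not prove this transfer in general. All complexity bounds count iterations in real arithmetic.

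Section 2 contains the definition and the existence theorems. Section 3 gives the algorithm. Section 4 treats Lipschitz solution maps, and Section 5 treats symmetric cones and products.

## 2. Existence theorems on a general cone

For $a,b\in\mathbb R^n$ put

$$p_K(a,b)=\inf\{\langle x,y\rangle+\langle x',y'\rangle:\ x,x'\in K,\ y,y'\in K^*,\ x-x'=a,\ y-y'=b\}.$$

This number is finite and nonnegative.

**Definition 2.1.** Let $\kappa\ge0$. A mapping $f$ is a *$P_*(\kappa)$-mapping on $K$* if, for all $x,x'\in K$,

$$\langle x-x',f(x)-f(x')\rangle+4\kappa\,p_K\big(x-x',f(x)-f(x')\big)\ge0 .$$

It is a *$P_*$-mapping* if this holds for some $\kappa$. The *handicap* $\kappa(M)\in[0,\infty]$ of a matrix is the least such $\kappa$ for $x\mapsto Mx$.

Expanding the first term gives the inequality that we use throughout. If $x,x'\in K$, $y,y'\in K^*$ and $y-y'=f(x)-f(x')$, then

$$\langle x,y'\rangle+\langle x',y\rangle\le(1+4\kappa)\big(\langle x,y\rangle+\langle x',y'\rangle\big). \tag{2}$$

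For affine $f$, inequality (2) is equivalent to Definition 2.1.

**Remark 2.1.** On the orthant, positive and negative parts attain the infimum, so $p_K(a,b)=\sum_i(a_ib_i)_+$. Thus we recover the class of [2] with the same $\kappa$, and the class of [1] up to the value of its parameter.

If $K=K_1\times\dots\times K_m$, each block contributes at least $\langle a^j,b^j\rangle_+$ to $p_K(a,b)$. The Cartesian $P_*(\kappa)$ property is Definition 2.1 with $\sum_j\langle a^j,b^j\rangle_+$ in place of $p_K$, so it implies ours.

Finally, $p_{GK}(Ga,G^{-\mathrm T}b)=p_K(a,b)$ for invertible $G$. In particular the class is invariant under automorphisms of $K$.

**Example 2.1.** Let $c,\tilde c\in\operatorname{int}K^*$ be nonparallel and let $M=c\tilde c^{\mathrm T}$. This matrix is not monotone. Let $m_-$ and $m_+$ be the extreme values of $\langle c,x\rangle/\langle\tilde c,x\rangle$ on $K\setminus\{0\}$.

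To check (2), we may assume $y-y'=tc$ with $t=\langle\tilde c,x-x'\rangle\ge0$. Then $\langle c,x'\rangle\le(m_+/m_-)\langle c,x\rangle$, and

$$\langle x,y'\rangle+\langle x',y\rangle=\langle x+x',y'\rangle+t\langle c,x'\rangle,$$
$$\langle x,y\rangle+\langle x',y'\rangle=\langle x+x',y'\rangle+t\langle c,x\rangle .$$

Hence $1+4\kappa(M)\le m_+/m_-$. The same bound holds for $M^{\mathrm T}$.

Fix $d\in\operatorname{int}K^*$. The next definition and lemma are conic forms of those in [1].

**Definition 2.2.** A sequence $\{x^k\}\subset K$ is a *d-orientation sequence* for $f$ if $\|x^k\|\to\infty$ and each $x^k$ solves $\mathrm{CP}(f+\mu_kd)$ for some $\mu_k>0$.

**Lemma 2.1.** *Let $f$ be continuous and $r>0$. There are $\mu\ge0$ and a solution $x$ of $\mathrm{CP}(f+\mu d)$ with $\mu(r-\langle d,x\rangle)=0$. Consequently, $\mathrm{CP}(f)$ has a solution or $f$ has a d-orientation sequence.*

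**Proof.** The set $K_r=\{\xi\in K:\langle d,\xi\rangle\le r\}$ is compact and convex. By the Hartman–Stampacchia theorem, some $x\in K_r$ satisfies $\langle \xi-x,f(x)\rangle\ge0$ for all $\xi\in K_r$.

Put $\mu=-\langle x,f(x)\rangle/r$. Taking $\xi=0$ gives $\mu\ge0$. Taking all $\xi\in K$ with $\langle d,\xi\rangle=r$ gives $f(x)+\mu d\in K^*$. Therefore

$$0\le\langle x,f(x)+\mu d\rangle=\mu(\langle d,x\rangle-r)\le0 .$$

If $\mathrm{CP}(f)$ has no solution, then $\mu>0$ and $\langle d,x\rangle=r$ for every $r$. Let $r\to\infty$. □

**Theorem 2.1.** *Let $f$ be a continuous $P_*(\kappa)$-mapping on a proper cone $K$.*

*(a) $\mathrm{CP}(f)$ is solvable if and only if $f$ has no d-orientation sequence.*

*(b) Its solution set is nonempty and bounded if and only if it is strictly feasible.*

**Proof.** Let $u\in K$ with $f(u)\in K^*$, and let $x$ solve $\mathrm{CP}(f+\mu d)$ with $\mu\ge0$. Apply (2) to the pairs $(x,f(x)+\mu d)$ and $(u,f(u)+\mu d)$. This gives

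$$\langle x,f(u)+\mu d\rangle\le(1+4\kappa)\langle u,f(u)+\mu d\rangle. \tag{3}$$

If $u$ is a solution and $\mu>0$, it follows that

$$\langle x,d\rangle\le(1+4\kappa)\langle u,d\rangle . \tag{4}$$

This excludes d-orientation sequences. Together with Lemma 2.1, it proves (a).

Suppose $f(u)\in\operatorname{int}K^*$. The left side of (3) is at least $c(1+\mu)\|x\|$ and the right side is at most $C(1+\mu)$, where $c>0$ and $C$ do not depend on $x$ or $\mu$. So the solution set is bounded and there is no d-orientation sequence. By (a), a solution exists.

Conversely, suppose that the solution set $S$ is nonempty and bounded. Choose $r>(1+4\kappa)\max_{u\in S}\langle d,u\rangle$ and apply Lemma 2.1 to $f-d$. We obtain a solution $x$ of $\mathrm{CP}(f+(\mu-1)d)$. If $\mu\ge1$, then $\langle d,x\rangle=r$. For $\mu=1$ this contradicts the choice of $r$, and for $\mu>1$ it contradicts (4). Thus $\mu<1$, and $f(x)\in K^*+(1-\mu)d\subset\operatorname{int}K^*$. □

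**Remark 2.2.** On the orthant, existence under strict feasibility is the result of [1, Section 4], and the equivalence (b) is due to Zhao and Li [12].

## 3. A polynomial interior-point method

For $\mathrm{LCP}(M,q)$, write

$$\mathcal F=\{x\in K:Mx+q\in K^*\},\qquad g(x)=\langle x,Mx+q\rangle .$$

The solutions are the zeros in $\mathcal F$ of the gap $g$, which need not be convex. For $x\in\mathcal F$ put

$$\sigma(x)=\sup_{x'\in\mathcal F}\langle\nabla g(x),x-x'\rangle .$$

Thus $\sigma$ vanishes exactly at the stationary points of $g$ on $\mathcal F$.

On the orthant, row sufficiency means that, for every $q$, all stationary points are solutions [3]. The following quantitative version explains the role of the transpose.

**Theorem 3.1.** *If $\kappa(M^{\mathrm T})\le\kappa$ and $\mathrm{LCP}(M,q)$ is strictly feasible, then $g\le(1+4\kappa)\sigma$ on $\mathcal F$. Conversely, if $g\le C\sigma$ on $\mathcal F$ for every strictly feasible $q$, then $1+4\kappa(M^{\mathrm T})\le2C$.*

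**Proof.** For $M^{\mathrm T}$, inequality (2) says that whenever

$$x,u\in K,\qquad y,v\in K^*,\qquad v-y=M^{\mathrm T}(x-u), \tag{5}$$

we have

$$\langle x,y\rangle+\langle u,v\rangle\le(1+4\kappa)\big(\langle x,v\rangle+\langle u,y\rangle\big). \tag{6}$$

Let $x\in\mathcal F$ and $y=Mx+q$, so that $\nabla g(x)=y+M^{\mathrm T}x$. We may assume $\sigma(x)<\infty$. Conic duality under Slater's condition gives $u\in K$ with

$$v:=\nabla g(x)-M^{\mathrm T}u\in K^*,\qquad \inf_{x'\in\mathcal F}\langle\nabla g(x),x'\rangle=-\langle q,u\rangle .$$

Then (5) holds and $\sigma(x)=\langle x,v\rangle+\langle u,y\rangle$. Now (6) proves the first assertion.

For the converse, take vectors satisfying (5). We may assume that they are interior, by adding a small interior vector to both $x,u$ and another to both $y,v$. For $q=y-Mx$, weak duality gives $\sigma(x)\le\langle x,v\rangle+\langle u,y\rangle$. Hence $\langle x,y\rangle\le C(\langle x,v\rangle+\langle u,y\rangle)$. Exchange $(x,y)$ with $(u,v)$ and add the two inequalities. □

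Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$, where $\nu\ge1$. Its conjugate $F_*(y)=\sup_x\{-\langle x,y\rangle-F(x)\}$ is such a barrier for $K^*$. Write $\|a\|_x^2=\langle a,F''(x)a\rangle$ and $\|b\|_y^2=\langle b,F_*''(y)b\rangle$.

We use the following standard facts [13]. They also hold with $(F,K)$ and $(F_*,K^*)$ exchanged.

* **(B1)** If $\|a\|_x<1$, then $x+a\in\operatorname{int}K$. If $\|a\|_x\le\frac12$, then $F(x+a)\le F(x)+\langle F'(x),a\rangle+\|a\|_x^2$.
* **(B2)** $\langle F'(x),x\rangle=-\nu$ and $\|x\|_x^2=\nu$.
* **(B3)** $-F'(x)\in\operatorname{int}K^*$ and $F_*''(-F'(x))=F''(x)^{-1}$. Hence $-F'(x)-F''(x)a\in K^*$ if $\|a\|_x\le1$.
* **(B4)** $\psi(x,y):=F(x)+F_*(y)+\nu\log(\langle x,y\rangle/\nu)+\nu\ge0$.

On a general cone, Newton's method for the central path can break down within our class.

**Example 3.1.** Let

$$K=\{x\in\mathbb R^3:|x_2|\le x_1,\ |x_3|\le x_1\},\qquad F(x)=-\log(x_1^2-x_2^2)-\log(x_1^2-x_3^2).$$

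Take $M=c\tilde c^{\mathrm T}$ with $c=(5,4,0)$ and $\tilde c=(5,-4,0)$. By Example 2.1, both $M$ and $M^{\mathrm T}$ have handicap at most $20$.

At $x=(1,0,0)$ we have $F''(x)=\operatorname{diag}(4,2,2)$ and $\tilde c^{\mathrm T}F''(x)^{-1}c=-7/4$. Thus $M+\mu F''(x)$ is singular for $\mu=7/4$. With $q=-Mx-\mu F'(x)$, this singularity occurs at a solution of the central path equation $Mx+q+\mu F'(x)=0$.

We therefore use potential reduction, with a step modelled on those of Kojima, Megiddo and Ye [14] and Ye [15] for the orthant.

**Algorithm 3.1.** The input is $\kappa\ge0$, $\varepsilon>0$, and $x^0\in\operatorname{int}K$ with $y^0=Mx^0+q\in\operatorname{int}K^*$. Put

$$\rho=5\nu(1+4\kappa),\qquad \Phi(x)=\rho\log g(x)+F(x)+F_*(Mx+q).$$

Start at $x=x^0$. While $g(x)>\varepsilon$, set $y=Mx+q$ and compute

$$H=F''(x)+M^{\mathrm T}F_*''(y)M,\qquad a=-H^{-1}\nabla\Phi(x),\qquad \lambda=\langle a,Ha\rangle^{1/2}.$$

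If $\lambda\le1$, stop. Otherwise replace $x$ by $x+a/((\rho+2)\lambda)$.

Each iteration evaluates the first two derivatives of $F$ and $F_*$ and solves one positive definite system.

**Theorem 3.2.** *Let $K$ be any proper cone, let $M$ be any matrix, and let $0<\varepsilon<g(x^0)$. After at most*

$$\Big\lceil 2(\rho+2)\Big(\rho\log\frac{g(x^0)}{\varepsilon}+\psi(x^0,y^0)\Big)\Big\rceil \tag{7}$$

*steps, Algorithm 3.1 yields either a strictly feasible point with $g(x)\le\varepsilon$, or vectors that satisfy (5) and violate (6). If $\kappa(M^{\mathrm T})\le\kappa$, the first alternative occurs.*

**Proof.** Put $b=Ma$ and $g=g(x)$. Then $\lambda^2=\|a\|_x^2+\|b\|_y^2$.

Suppose first that $\lambda\le1$. Define

$$v=-\frac g\rho\big(F'(x)+F''(x)a\big),\qquad u=-\frac g\rho\big(F_*'(y)+F_*''(y)b\big).$$

By (B3), $v\in K^*$ and $u\in K$. The equation $Ha+\nabla\Phi(x)=0$ reads $y+M^{\mathrm T}x=v+M^{\mathrm T}u$, so (5) holds. By (B2) and the Cauchy–Schwarz inequality,

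$$\langle x,v\rangle+\langle u,y\rangle\le\frac{2g}{\rho}(\nu+\sqrt\nu)\le\frac{4g}{5(1+4\kappa)} .$$

The left side of (6) is at least $g>0$, so (6) fails.

Suppose now that $\lambda>1$. Put $\alpha=1/(\rho+2)$, $\hat a=\alpha a/\lambda$ and $\hat b=M\hat a$. Then $\|\hat a\|_x^2+\|\hat b\|_y^2=\alpha^2$. By (B1), the new pair lies in $\operatorname{int}K\times\operatorname{int}K^*$.

Whenever $\|a'\|_x\le1$ and $\|b'\|_y\le1$, (B1) also gives

$$0\le\langle x+a',y-b'\rangle+\langle x-a',y+b'\rangle=2g-2\langle a',b'\rangle .$$

By homogeneity, $\langle\hat a,\hat b\rangle\le g\|\hat a\|_x\|\hat b\|_y\le g\alpha^2/2$. Moreover,

$$g(x+\hat a)=g+\langle\nabla g(x),\hat a\rangle+\langle\hat a,\hat b\rangle .$$

Using $\log t\le t-1$ and (B1), we obtain

$$\Phi(x+\hat a)-\Phi(x)\le\langle\nabla\Phi(x),\hat a\rangle+\frac{\rho\alpha^2}{2}+\alpha^2=-\alpha\lambda+\frac\alpha2\le-\frac1{2(\rho+2)} .$$

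The function $\Phi$ differs from $(\rho-\nu)\log g+\psi$ by a constant. By (B4), the $k$th iterate therefore satisfies

$$(\rho-\nu)\log\frac{g(x^k)}{g(x^0)}\le\psi(x^0,y^0)-\frac{k}{2(\rho+2)} .$$

This proves (7). □

**Remark 3.1.** Finding $x^0$ is a convex feasibility problem. The handicap need not be known, since one can double $1+4\kappa$ and restart whenever the second alternative occurs.

If $\kappa(M)$ is also finite, (2) gives $\langle x,y^0\rangle\le(1+4\kappa(M))(g(x)+g(x^0))$ on $\mathcal F$. The outputs then stay bounded as $\varepsilon\to0$, and their accumulation points are exact solutions.

## 4. Problems with a Lipschitz solution map

**Definition 4.1.** Let $\mathcal P(K)$ be the set of matrices $M$ such that $\mathrm{LCP}(M,q)$ has a unique solution $x(q)$ for every $q$, and $q\mapsto x(q)$ is Lipschitz. Let $\Lambda(M)$ be its Lipschitz constant. We call $\chi(M)=\|M\|\Lambda(M)$ the *condition number*.

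On the orthant, $\mathcal P(K)$ is the set of P-matrices. For polyhedral cones it is described by Robinson's determinant criterion [10]. For the semidefinite and second-order cones, see Pang, Sun and Sun [11].

Let $\Pi$ be the Euclidean projection onto $K$, and put $\xi(z)=\Pi z$ and $\eta(z)=\Pi z-z$. By Moreau's decomposition, $z\mapsto(\xi(z),\eta(z))$ is a bijection from $\mathbb R^n$ onto the orthogonal pairs in $K\times K^*$. Solutions of $\mathrm{LCP}(M,q)$ thus correspond bijectively to solutions of

$$N_M(z):=M\xi(z)-\eta(z)=-q .$$

Define the set of *secants*

$$\Sigma=\{(\xi(z)-\xi(z'),\ \eta(z)-\eta(z')):z,z'\in\mathbb R^n\}.$$

It is invariant under multiplication by real scalars. Every $(a,b)\in\Sigma$ satisfies $p_K(a,b)=0$ and $\langle a,b\rangle\le0$.

**Lemma 4.1.** *Let $x,x'\in K$ and $y,y'\in K^*$. There is $w$ with $(x-x'-w,\ y-y'-w)\in\Sigma$ and $\|w\|\le\langle x,y\rangle^{1/2}+\langle x',y'\rangle^{1/2}$.*

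**Proof.** Put $z=x-y$ and $h=x-\xi(z)=y-\eta(z)$. Then

$$\|h\|^2=\langle x,y\rangle-\langle x,\eta(z)\rangle-\langle\xi(z),y\rangle\le\langle x,y\rangle .$$

Define $h'$ in the same way from $(x',y')$, and take $w=h-h'$. □

**Lemma 4.2.** *Every $(a,b)\in\Sigma$ with $a\ne0$ is a limit of secants $(a',b')$ with $\langle a',b'\rangle<0$.*

**Proof.** Suppose not. Put $t=a-b$ and $Z=\{z:\xi(z+t)-\xi(z)=a\}$. This set is nonempty and closed. We show that it is open.

Let $z\in Z$. There are neighbourhoods $U_1$ of $z+t$ and $U_2$ of $z$ such that all secants between them have zero inner product. Since the two cross terms are nonnegative,

$$\langle\xi(z_1),\eta(z_2)\rangle=\langle\xi(z_2),\eta(z_1)\rangle=0\qquad(z_1\in U_1,\ z_2\in U_2).$$

Let $A_i=\operatorname{span}\xi(U_i)$ and $B_i=\operatorname{span}\eta(U_i)$. Then $A_1\perp B_2$, $A_2\perp B_1$ and $A_i+B_i=\mathbb R^n$. Counting dimensions gives $\mathbb R^n=A_i\oplus B_i$ and $A_1=B_2^\perp$.

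On $U_i$, the map $\xi$ is therefore the linear projection onto $A_i$ along $B_i$. Since $\xi\perp\eta$ on this open set, $A_i\perp B_i$. Hence $A_1=A_2$, and $\xi$ is the same linear map on $U_1$ and $U_2$. So $Z$ contains a neighbourhood of $z$.

It follows that $Z=\mathbb R^n$. Choosing $z$ with $z,z+t\in-K^*$ gives $a=0$, a contradiction. □

**Theorem 4.1.** *For any proper cone $K$, the following are equivalent:*

*(i) $M\in\mathcal P(K)$;*

*(ii) $(a,Ma)\notin\overline\Sigma$ for every $a\neq0$;*

*(iii) all matrices near $M$ have finite handicap.*

*In this case $\kappa(M)\le\frac12(1+2\chi(M))^2$, and every $x\in\mathcal F$ satisfies*

$$\|x-x(q)\|\le(1+2\chi(M))\sqrt{g(x)/\|M\|}. \tag{8}$$

**Proof.** If (i) holds, then

$$\|a\|\le\Lambda(M)\|b-Ma\|\qquad\text{for }(a,b)\in\overline\Sigma . \tag{9}$$

This gives (ii), both for $M$ and for every $M'$ with $\Lambda(M)\|M'-M\|<1$.

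If (ii) holds, compactness and homogeneity give $\|a-b\|\le C\|b-Ma\|$ on $\Sigma$. That is, $\|z-z'\|\le C\|N_M(z)-N_M(z')\|$. So $N_M$ is injective with closed range. By invariance of domain it is onto, and its inverse is Lipschitz. This proves (i). It also shows that $\mathcal P(K)$ is open.

Assume (i). Scaling $M$ by a positive number changes neither $\kappa$ nor $\chi$, so let $\|M\|=1$. Take vectors as in (2), put $a=x-x'$, and take $w$ from Lemma 4.1. Applying (9) to $(a-w,Ma-w)$ gives $\|a-w\|\le\chi\|Mw-w\|$. Hence

$$\|a\|\le(1+2\chi)\big(\langle x,y\rangle^{1/2}+\langle x',y'\rangle^{1/2}\big).$$

Taking $x'=x(q)$ and undoing the scaling proves (8). We also get

$$-\langle a,Ma\rangle\le\|a\|^2\le2(1+2\chi)^2\big(\langle x,y\rangle+\langle x',y'\rangle\big),$$

which is the bound on $\kappa(M)$. Since $\mathcal P(K)$ is open, (iii) follows.

Finally, suppose that (ii) fails at $a\ne0$. By Lemma 4.2 there are secants $(a',b')\to(a,Ma)$ with $\langle a',b'\rangle<0$. The matrices

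$$M'=M+(b'-Ma')a'^{\mathrm T}/\|a'\|^2$$

tend to $M$ and satisfy $M'a'=b'$. Since $p_K(a',b')=0$, they have infinite handicap. So (iii) fails. □

To apply Theorem 3.2 we must pass to $M^{\mathrm T}$. We use two facts on quasiregular mappings [16]. Let $n\ge2$, and let $N:\mathbb R^n\to\mathbb R^n$ be continuous, nonconstant and in $W^{1,n}_{\rm loc}$, with $\|N'\|^n\le C\det N'$ almost everywhere.

* **(Q1)** $N$ is open and has discrete fibres (Reshetnyak's theorem).
* **(Q2)** If $N$ is a homeomorphism, then $N^{-1}$ is in $W^{1,n}_{\rm loc}$ and is differentiable almost everywhere.

**Theorem 4.2.** *For any proper cone $K$, if $M\in\mathcal P(K)$, then $M^{\mathrm T}\in\mathcal P(K)$ and $\Lambda(M^{\mathrm T})=\Lambda(M)$.*

**Proof.** We may assume $n\ge2$. Write $N=N_{M^{\mathrm T}}$.

*Step 1: $N$ is onto and has finite fibres.* The map $\Pi$ is the Lipschitz gradient of $\frac12\|\Pi z\|^2$. So at almost every $z$ it has a symmetric derivative $V$ with $\|V\|\le1$. At such a point, $N_M$ and $N$ have derivatives

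$$A=I+(M-I)V,\qquad B=I+(M^{\mathrm T}-I)V .$$

The map $N_M$ is a bi-Lipschitz homeomorphism. It preserves orientation, because it is the identity on $-K^*$. Hence $\det A\ge c>0$ for a constant $c$. By (9), also $\|VA^{-1}\|\le\Lambda(M)$.

Since $B^{\mathrm T}=I+V(M-I)$, we have $\det B=\det A$ and $B^{\mathrm T}V=VA$. Therefore

$$\det B\ge c,\qquad VB^{-1}=(VA^{-1})^{\mathrm T}. \tag{10}$$

The matrices $B$ are uniformly bounded, so (Q1) applies to $N$. As $N$ is positively homogeneous and has discrete fibres, it vanishes only at $0$. Thus $\|N(z)\|\ge c'\|z\|$ for some $c'>0$. Its range is open and closed, and its fibres are compact and discrete. This proves Step 1.

*Step 2: $N$ is injective.* Fix $q$, and let $\mathcal F$ and $g$ now refer to $\mathrm{LCP}(M^{\mathrm T},q)$. This problem is strictly feasible, because $\mathrm{LCP}(M^{\mathrm T},q-d)$ is solvable by Step 1. By Theorem 4.1, $\kappa(M)<\infty$. Theorem 3.1, applied to $M^{\mathrm T}$, shows that the stationary points of $g$ on $\mathcal F$ are exactly its zeros.

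The sublevel sets of $g$ in $\mathcal F$ are compact. Otherwise a normalized unbounded sequence would accumulate at a nonzero solution of $\mathrm{LCP}(M^{\mathrm T},0)$, whereas $N$ vanishes only at $0$.

Let $x^1,x^2$ be solutions. For $t\ge0$, let $C_t$ be the component of $\{x\in\mathcal F:g(x)\le t\}$ that contains $x^1$. Put $t_0=\inf\{t:x^2\in C_t\}$, which is finite because $\mathcal F$ is convex. The set $C=\bigcap_{t>t_0}C_t$ is compact and connected. It contains both solutions, and $g\le t_0$ on it.

Let $T(x)$ be the projection of $x-\tau\nabla g(x)$ onto $\mathcal F$, where $\tau>0$ and $\tau\|M+M^{\mathrm T}\|\le1$. The map $T$ is continuous, its fixed points are the stationary points, and

$$g(T(x))\le g(x)-\|T(x)-x\|^2/(2\tau)\qquad(x\in\mathcal F).$$

If $t_0>0$, then $g<t_0$ on the compact connected set $T(C)$, which contains $x^1$ and $x^2$. This contradicts the definition of $t_0$. Hence $t_0=0$, and $C$ is a connected subset of the finite solution set. So $x^1=x^2$.

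*Step 3: the Lipschitz constant.* We now know that $N$ is a homeomorphism. Being Lipschitz, it maps null sets to null sets. By (Q2) and the chain rule, the weak derivative of $N^{-1}$ is $B^{-1}$ almost everywhere. By (10) this is bounded, so $N^{-1}$ is Lipschitz.

The solution map $q\mapsto\Pi N^{-1}(-q)$ is therefore Lipschitz, with derivative $-VB^{-1}$ almost everywhere. By (10), $\Lambda(M^{\mathrm T})\le\Lambda(M)$. Equality follows by symmetry. □

**Corollary 4.1.** *Let $K$ be any proper cone, let $M\in\mathcal P(K)$ and let $\chi\ge\chi(M)$. Run Algorithm 3.1 from a strictly feasible point with $\kappa=\frac12(1+2\chi)^2$ and $\varepsilon<g(x^0)$. It reaches $g(x)\le\varepsilon$ in*

$$O\Big(1+(1+\chi)^4\nu^2\log\frac{g(x^0)}\varepsilon+(1+\chi)^2\nu\,\psi(x^0,y^0)\Big)$$

*iterations. The output is within $(1+2\chi)\sqrt{\varepsilon/\|M\|}$ of the solution.*

**Proof.** Theorems 4.1 and 4.2 give $\kappa(M^{\mathrm T})\le\kappa$. Apply Theorem 3.2 and (8). □

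**Example 4.1.** For every proper cone with $n\ge2$, the set $\mathcal P(K)$ contains a nonempty open set of nonmonotone matrices. To see this, take orthogonal unit vectors $a_0\in\operatorname{int}K$ and $b_0$, and put

$$M_0=I-a_0a_0^{\mathrm T}+b_0a_0^{\mathrm T}-a_0b_0^{\mathrm T}.$$

If $(a,M_0a)\in\overline\Sigma$ with $a\ne0$, then $\langle a,M_0a\rangle\le0$. So $a$ is a multiple of $a_0$, and $(a_0,b_0)\in\overline\Sigma$.

In a secant $(x-x',y-y')$ with $x-x'\in\operatorname{int}K$, the point $x$ is interior, and hence $y=0$. Passing to the limit gives $-b_0\in K^*$. This is impossible, since $\langle a_0,b_0\rangle=0$.

Thus $M_0\in\mathcal P(K)$. For small $t>0$, all matrices near $M_0-tI$ lie in $\mathcal P(K)$ and are not monotone.

## 5. Symmetric cones and Cartesian products

**Lemma 5.1.** *Let $H$ be symmetric and positive definite. If*

$$\langle a,Ma\rangle+\kappa\|H^{1/2}a+H^{-1/2}Ma\|^2\ge0\quad\text{for all }a, \tag{11}$$

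*then $M+H$ is invertible and (11) also holds for $M^{\mathrm T}$.*

**Proof.** Put $L=H^{-1/2}MH^{-1/2}$. Then (11) says that $\|(I-L)z\|^2\le(1+4\kappa)\|(I+L)z\|^2$ for all $z$. Equivalently, $I+L$ is invertible and $\|(I-L)(I+L)^{-1}\|^2\le1+4\kappa$. This condition is unchanged by transposition. □

**Corollary 5.1.** *If $M$ has the Cartesian $P_*(\kappa)$ property on a product of arbitrary proper cones, then $\kappa(M^{\mathrm T})\le\kappa$. Hence the first alternative of Theorem 3.2 occurs.*

**Proof.** We have $4\langle a,b\rangle_+=\inf_{H\succ0}\|H^{1/2}a+H^{-1/2}b\|^2$. Indeed, the left side is a lower bound. If $\langle a,b\rangle\ne0$, it is attained by any $H\succ0$ with $Ha=\operatorname{sign}\langle a,b\rangle\, b$. If $\langle a,b\rangle=0$, let $H$ equal $t$ on $\operatorname{span}a$ and $1/t$ on $a^\perp$, and let $t\to0$.

The Cartesian property is therefore equivalent to (11) for all block diagonal $H\succ0$. Apply Lemma 5.1 and Remark 2.1. □

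From now on, $K$ is the cone of squares of a Euclidean Jordan algebra of rank $r$, with product $\circ$, unit $e$ and the trace inner product. Then $K^*=K$.

For $w\in\operatorname{int}K$, the quadratic representation $P_w$ is positive definite, and $P_w^{\pm1/2}$ are automorphisms of $K$. For interior $u,v$ there is a unique interior $w$ with $P_wu=v$, the scaling point of Nesterov and Todd [17].

**Theorem 5.1.** *On a symmetric cone,*

$$4p_K(a,b)=\inf_{w\in\operatorname{int}K}\|P_w^{1/2}a+P_w^{-1/2}b\|^2. \tag{12}$$

*Consequently, $\kappa(M)\le\kappa$ if and only if (11) holds for every $H=P_w$. In particular, $\kappa(M)=\kappa(M^{\mathrm T})$.*

**Proof.** Take spectral decompositions $a=\sum_i\alpha_ic_i$ and $b=\sum_j\beta_jc'_j$. The matrix $t_{ij}=\langle c_i,c'_j\rangle$ is doubly stochastic. Splitting $a$ and $b$ into positive and negative parts gives

$$p_K(a,b)\le\sum_{i,j}t_{ij}(\alpha_i\beta_j)_+\le\frac14\sum_{i,j}t_{ij}(\alpha_i+\beta_j)^2=\frac14\|a+b\|^2 .$$

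By the invariance in Remark 2.1, this proves "$\le$" in (12).

Conversely, let $a=x-x'$ and $b=y-y'$ with all four vectors in $K$. By adding a small multiple of $e$ to each, we may assume that they are interior. Put $u=x+x'$ and $v=y+y'$, and choose $w$ with $P_wu=v$. Then

$$\langle u,v\rangle-\langle a,P_wa\rangle=4\langle x,P_wx'\rangle\ge0,$$
$$\langle u,v\rangle-\langle b,P_w^{-1}b\rangle=4\langle y,P_w^{-1}y'\rangle\ge0 .$$

Hence

$$\|P_w^{1/2}a+P_w^{-1/2}b\|^2\le2\langle u,v\rangle+2\langle a,b\rangle=4\big(\langle x,y\rangle+\langle x',y'\rangle\big).$$

This proves (12). The remaining assertions follow from Definition 2.1 and Lemma 5.1. □

**Remark 5.1.** On the orthant, the equality of the two handicaps was conjectured by Väliaho [18]. See also the characterization of sufficient matrices by E.-Nagy and Végh [5]. We claim no priority for that special case.

Inequality (11) is the estimate needed in the usual short-step analysis, which we include for completeness. For interior $x,y$ and $\mu>0$, put

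$$\delta(x,y,\mu)=\|P_{x^{1/2}}y/\mu-e\| .$$

This quantity is invariant under $(x,y)\mapsto(P_w^{1/2}x,P_w^{-1/2}y)$, and it is at most $\|x\circ y/\mu-e\|$; see [19].

**Theorem 5.2.** *Let $K$ be symmetric, let $\kappa(M)\le\kappa$, and put $\beta=1/(4+8\kappa)$. Suppose that an interior pair $(x^0,Mx^0+q)$ satisfies $\delta(x^0,Mx^0+q,\mu_0)\le\beta$, and let $0<\varepsilon\le r\mu_0$. Then $O((1+\kappa)\sqrt r\log(2r\mu_0/\varepsilon))$ full Nesterov–Todd steps give a strictly feasible point with gap at most $\varepsilon$.*

**Proof.** Suppose $y=Mx+q$ and $\delta(x,y,\mu)\le\beta$. Replace $\mu$ by $\mu/(1+\theta)$, where $\theta=\beta/(2\sqrt r)$. Then

$$\delta\le(1+\theta)\beta+\theta\sqrt r\le2\beta\le\tfrac12 .$$

Rescale $x,y,q$ so that the new $\mu$ is $1$. Let $P_wx=y$ and $v=P_w^{1/2}x$. The step $a$ is defined by

$$\bar a+\bar b=h:=v^{-1}-v,\qquad \bar a=P_w^{1/2}a,\quad\bar b=P_w^{-1/2}Ma .$$

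It exists by Lemma 5.1. Since $\delta=\|v^2-e\|$, we have $\|h\|^2\le\delta^2/(1-\delta)\le8\beta^2$. By (11),

$$\|\bar a\circ\bar b\|\le\tfrac12\big(\|\bar a\|^2+\|\bar b\|^2\big)\le\tfrac12(1+2\kappa)\|h\|^2\le\beta .$$

For $0\le t\le1$, it follows that

$$(v+t\bar a)\circ(v+t\bar b)=(1-t)v^2+te+t^2\,\bar a\circ\bar b\in\operatorname{int}K .$$

Neither factor can have a zero eigenvalue, because the corresponding idempotent would be orthogonal to the product. So the full step stays interior, and the new proximity is at most $\|\bar a\circ\bar b\|\le\beta$.

The iteration can thus be repeated. The gap is at most $2r\mu$ whenever $\delta\le\beta$, which gives the bound. □

On the semidefinite cone, the eigenvalues of a matrix product play the role of the products $a_ib_i$.

**Theorem 5.3.** *Let $K$ be the cone of positive semidefinite real symmetric $m\times m$ matrices. If $\lambda_1,\dots,\lambda_m\in\mathbb C$ are the eigenvalues of $AB$, then*

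$$p_K(A,B)=\tfrac12\sum_i\big(|\lambda_i|+\operatorname{Re}\lambda_i\big). \tag{13}$$

*A linear map $M$ lies in $\mathcal P(K)$ if and only if, for every symmetric $X\ne0$, the matrix $X\,M(X)$ has an eigenvalue outside $(-\infty,0]$.*

**Proof.** By (12) and the polar decomposition,

$$4p_K(A,B)=2\operatorname{tr}AB+\inf_G\big(\|GAG^{\mathrm T}\|^2+\|G^{-\mathrm T}BG^{-1}\|^2\big),$$

where $G$ ranges over invertible matrices and the norm is the Frobenius norm. The infimum is attained at a pair $(A_0,B_0)$ in the closure of this orbit. The products $A_0B_0$ and $AB$ have the same eigenvalues.

The closure is invariant under the group. Differentiating along $G=\exp(tH)$ for all symmetric $H$ therefore gives $A_0^2=B_0^2$. Hence

$$(A_0B_0)(A_0B_0)^{\mathrm T}=A_0^4=(A_0B_0)^{\mathrm T}(A_0B_0).$$

So $A_0B_0$ is normal, and $\sum_i|\lambda_i|=\operatorname{tr}A_0^2=\frac12(\|A_0\|^2+\|B_0\|^2)$. This proves (13).

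By (13), $p_K$ is continuous, so it vanishes on $\overline\Sigma$. By Lemma 4.1 it vanishes nowhere else. The last assertion now follows from Theorem 4.1(ii). □

**Example 5.1.** For $m=2$ and $s\ge0$, consider the Stein transformation $M(X)=X-sX_{22}E_{11}$, where $E_{11}=\operatorname{diag}(1,0)$. It is monotone exactly when $s\le2$. We show that it lies in $\mathcal P(K)$ whenever $s<4$.

Suppose that $X\ne0$ and that both eigenvalues of $X\,M(X)$ lie in $(-\infty,0]$. Then $X_{22}\ne0$, and we may scale so that $X_{22}=1$. The trace condition reads

$$X_{11}^2+2X_{12}^2+1\le sX_{11}.$$

Thus $0<X_{11}<s$, and so $\det M(X)<0$. The product of the eigenvalues is nonnegative, so $\det X\le0$, that is, $X_{12}^2\ge X_{11}$. It follows that $(X_{11}+1)^2\le sX_{11}$, which forces $s\ge4$.

For $2<s<4$, Theorems 3.2 and 5.2 therefore apply to this map, although it is not Cartesian $P_*(\kappa)$ for any $\kappa$.

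**Remark 5.2.** We have not decided whether $\kappa(M^{\mathrm T})$ can be bounded in terms of $\kappa(M)$ on every proper cone. Outside the cases of Theorem 4.2, Corollary 5.1 and Theorem 5.1, the hypothesis of Theorem 3.2 must be checked for the transpose itself.

## References

[1] Y.-B. Zhao, D-orientation sequences for continuous functions and nonlinear complementarity problems, Appl. Math. Comput. 106 (1999) 221–235.

[2] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, 1991.

[3] R.W. Cottle, J.-S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114/115 (1989) 231–249.

[4] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[5] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

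[6] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[7] Z.Y. Luo, N.H. Xiu, Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones, Sci. China Ser. A 52 (2009) 1769–1784.

[8] M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Programming 88 (2000) 575–587.

[9] M.S. Gowda, R. Sznajder, Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras, Math. Oper. Res. 31 (2006) 109–123.

[10] S.M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992) 691–714.

[11] J.-S. Pang, D. Sun, J. Sun, Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems, Math. Oper. Res. 28 (2003) 39–63.

[12] Y.-B. Zhao, D. Li, Strict feasibility conditions in nonlinear complementarity problems, J. Optim. Theory Appl. 107 (2000) 641–664.

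[13] Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[14] M. Kojima, N. Megiddo, Y. Ye, An interior point potential reduction algorithm for the linear complementarity problem, Math. Programming 54 (1992) 267–279.

[15] Y. Ye, A fully polynomial-time approximation algorithm for computing a stationary point of the general linear complementarity problem, Math. Oper. Res. 18 (1993) 334–345.

[16] S. Rickman, Quasiregular Mappings, Springer, Berlin, 1993.

[17] Yu. Nesterov, M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, Math. Oper. Res. 22 (1997) 1–42.

[18] H. Väliaho, Determining the handicap of a sufficient matrix, Linear Algebra Appl. 253 (1997) 279–298.

[19] S.H. Schmieta, F. Alizadeh, Extension of primal-dual interior point algorithms to symmetric cones, Math. Programming 96 (2003) 409–438.
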